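# Root-N Estimation of the Solution Sets of Analytic Stochastic Programs with Complementarity Constraints, without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a one-stage stochastic mathematical program with complementarity constraints (SMPCC) on a compact box. The integrands are assumed to extend holomorphically to a common complex neighborhood of the box, with a finite second moment. No constraint qualification, strict complementarity, growth or uniqueness condition is imposed, so the sample average approximation (SAA) may be infeasible or converge slowly. We show that a penalty on the sample average data gives an estimator with error $O_P(N^{-1/2})$ for every such problem. The rate holds simultaneously, in the Hausdorff distance, for the sets of feasible points, global minimizers, local minimizers and W-, C-, M-, S- and linearized B-stationary points. It also holds for the optimal value and the threshold of exact penalization, and with probability one the estimator eventually decides correctly whether that threshold is finite. The proof rests on a deterministic theorem: the infinite dimensional space of analytic data is a countable union of closed sets, on each of which all these objects are Lipschitz continuous. The constants depend on the problem, which is unavoidable, and no claim is made about computing the estimator. For $C^\infty$ integrands no estimator has any universal rate.

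**Keywords:** SMPCC, sample average approximation, exact penalty parameter, M-stationary point, Hausdorff distance, equisingularity.

**AMS subject classification:** 90C15, 90C31, 90C33, 32B20, 62F12.

## 1 Introduction

This paper concerns the stochastic mathematical program with complementarity constraints (SMPCC)

$$
\begin{aligned}
\min_{w=(x,y)}\quad & \mathbb E[f(w,\xi)]\\
\text{s.t.}\quad & w\in K,\quad \mathbb E[c(w,\xi)]\le 0,\\
&0\le \mathbb E[F(w,\xi)]\perp y\ge 0,
\end{aligned}\tag{1}
$$

where $K\subset\mathbb R^n\times\mathbb R^m$ is a compact box, $\xi$ is a random vector, and $f,F,c$ take values in $\mathbb R,\mathbb R^m,\mathbb R^l$. The distribution of $\xi$ is known only through an independent identically distributed (iid) sample $\xi^1,\dots,\xi^N$. We write $G$ for the triple of expected value functions in (1) and $G_N$ for the triple of their sample averages. The sample average approximation (SAA) solves (1) with $G_N$ in place of $G$.

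Liu, Xu and Ye [12] introduced a slack variable $z$, kept the constraint $0\le z\perp y\ge0$, and moved the term $\rho\|\mathbb E[F(w,\xi)]-z\|_1$ into the objective. Under MPEC-metric regularity and related conditions they proved that bounded penalty parameters suffice and that cluster points of the estimators are optimal or M-stationary. They also drew attention to three difficulties.

- The degenerate index set changes with the sample, which obstructs the analysis of the stronger stationarity concepts.
- One cannot expect SAA to recover the whole solution set.
- The penalty parameter depends on the unknown distribution, and one would like to estimate it.

The known rates of convergence also depend on regularity. The classical $N^{-1/2}$ rate for SAA solutions uses constraint qualifications and second order conditions [17, Chapter 5]. Oliveira and Thompson [13] give finite sample bounds for stochastic constraints when the feasible set is metrically regular. Lew, Bonalli and Pavone [11] obtain consistency for equality constraints by relaxing them. Chernozhukov, Hong and Tamer [5] estimate whole solution sets, at a rate governed by the exponent in a growth condition. Without regularity, the error of penalized SAA can be of order $N^{-1/(4q)}$ with $q$ arbitrarily large, whatever penalty parameter is used (Example 6.1).

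We ask whether these losses are inherent in a degenerate problem. For analytic integrands and a fixed distribution, they are not. We construct an integer valued function $\operatorname{rank}$ on a Hilbert space $\mathcal H$ of analytic data. It does not depend on the distribution. We then take an approximate solution $\widehat G_N$ of

$$
\min_{G'\in\mathcal H}\ \|G'-G_N\|+\tau_N\operatorname{rank}(G'),\tag{2}
$$

where $\tau_N\to0$ and $\tau_N\ge N^{-1/2}\log(N+1)$, and solve (1) with the data $\widehat G_N$. Suppose that the integrands extend holomorphically to a common neighborhood of $K$ and have a finite second moment there (Assumption 4.1). Theorem 5.1 then gives the following.

- The sets of feasible points, global minimizers, local minimizers and stationary points of each usual kind are recovered in the Hausdorff distance with error $O_P(N^{-1/2})$. These sets may be infinite, singular or empty.
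- With probability one (w.p.1), for large $N$, true and estimated points can be matched so that their degenerate index sets are identical.
- The optimal value and the least exact penalty parameter are estimated at the same rate. W.p.1, the estimator eventually decides correctly whether any finite penalty parameter is exact.

These statements are asymptotic for a fixed distribution, as are those of [12]. They cannot hold uniformly over distributions (Example 6.1), and analyticity cannot be weakened to infinite differentiability (Proposition 6.2). We use (2) to determine what the sample allows one to estimate, and we do not propose it as a numerical method.

The statistical step is a familiar model selection argument. It goes back to minimum complexity estimation [1] and to the use of countable unions of closed sets by Dembo and Peres [7]. Pointwise root-$N$ estimators that coexist with worse uniform behavior are known for finite mixtures (Heinrich and Kahn [9]) and for the values of linear programs (Voronin [19]).

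The main work is deterministic. Theorem 3.9 covers $\mathcal H$ by countably many closed sets on which the solution sets are Lipschitz continuous. For semialgebraic families with finitely many parameters, statements of this kind follow from stratification theory; see Hardt [8] and especially Daniilidis and Pang [6]. Such arguments use induction on the dimension of the parameter space. That is unavailable here. Even the integrand $\sin(x\xi)$ in the test problems of [12] spans an infinite dimensional space, and a degeneracy such as a repeated factor in a constraint can have infinite codimension.

We borrow the towers of Weierstrass polynomials and discriminants used in Zariski equisingularity by Varchenko [18], Parusiński and Păunescu [14] and, with a distinguished first coordinate, Bilski, Parusiński and Rond [3]. That theory compares systems joined by an analytic family. We need to compare two systems with no such family between them, with an error linear in their distance. Lemma 3.8 does this by transporting analytic discs and applying the maximum principle. To our knowledge, the resulting Theorems 3.1, 3.9 and 5.1 are new.

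Section 2 collects definitions and classical tools. Section 3 proves the deterministic results, Section 4 bounds the sampling error, and Section 5 analyzes the estimator. Section 6 shows the limits of the results.

## 2 Preliminaries

For sets $A,B$ in a Euclidean space, let $\mathbb D(A,B)=\sup_{a\in A}d(a,B)$ and $\mathbb H(A,B)=\max\{\mathbb D(A,B),\mathbb D(B,A)\}$. The sets need not be closed. We put $\mathbb H=0$ if both are empty and $\mathbb H=\infty$ if exactly one is. We use the convention $|\infty-\infty|=0$. Signs take values in $\{-1,0,1\}$ and are taken componentwise. A prime never denotes a derivative. Probabilities of possibly nonmeasurable events are outer probabilities.

### 2.1 Analytic functions

For a bounded open set $V\subset\mathbb C^d$, let $\mathcal H(V;p)$ be the space of square integrable holomorphic maps $V\to\mathbb C^p$ that are real on $V\cap\mathbb R^d$. With the $L^2$ norm $\|\cdot\|$, it is a separable real Hilbert space. By the mean value property and Cauchy's estimates, for every compact $L\subset V$ and every multi-index $\alpha$,

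$$
\sup_{L}|\partial^\alpha g|\le C_{L,\alpha}\|g\|.\tag{3}
$$

Let $Q$ be a monic polynomial of degree $q$ with roots $z_1,\dots,z_q$, listed with multiplicity. Its *subdiscriminants* are

$$
\Delta_j(Q)=\sum_{I\subset\{1,\dots,q\},\ |I|=j}\ \ \prod_{i<k,\ i,k\in I}(z_i-z_k)^2,\qquad j=1,\dots,q.
$$

They are symmetric in the roots, hence integer polynomials in the coefficients. If $Q$ has exactly $r$ distinct roots $a_1,\dots,a_r$, with multiplicities $m_1,\dots,m_r$, then

$$
\Delta_j(Q)=0\quad(j>r),\qquad \Delta_r(Q)=m_1\cdots m_r\prod_{i<k}(a_i-a_k)^2\ne0.\tag{4}
$$

Besides the Weierstrass preparation theorem and the Tarski–Seidenberg theorem, we use two classical results.

**Proposition 2.1 (Thom's lemma [4, Proposition 2.5.4])** *Let a finite family of real polynomials in one variable be closed under differentiation, up to constant factors and constant polynomials. Prescribe a sign for each member. The set where all these signs are attained is empty, a point or an interval. The same holds when all strict inequalities are relaxed to weak ones.*

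**Proposition 2.2 (Normal crossings; Hironaka [10], see [2, Corollary 4.9])** *Let $h\not\equiv0$ be real analytic on a connected open set $R\subset\mathbb R^d$. There are a $d$-dimensional real analytic manifold $M$ and a proper surjective real analytic map $\pi:M\to R$ such that, in suitable coordinates centered at any given point of $M$, the function $h\circ\pi$ is a monomial times a nonvanishing analytic function.*

### 2.2 Stationarity and the exact penalty parameter

Fix a bounded open set $V\subset\mathbb C^{n+m}$ containing $K$, and put $\mathcal H=\mathcal H(V;1+m+l)$. Each $G=(\phi,\Phi,\psi)\in\mathcal H$ defines the problem

$$
\min\ \phi(w)\quad\text{s.t.}\quad w\in K,\quad \psi(w)\le0,\quad 0\le\Phi(w)\perp y\ge0.\tag{5}
$$

Let $v(G)$ be its optimal value, and let $S_{opt}(G)$ and $S_{loc}(G)$ be its sets of global and local minimizers.

Write the box constraints and $\psi\le 0$ together as $\tilde\psi\le0$. A feasible point is *W-stationary* if there are multipliers with

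$$
\nabla\phi+\nabla\tilde\psi^T\mu+\nabla\Phi^T\lambda+(0,\beta)=0,\qquad \mu\ge0,\quad\mu^T\tilde\psi=0,\quad \lambda_i\Phi_i=\beta_iy_i=0\ \text{ for all }i.
$$

The stronger concepts add a condition on the degenerate index set $\{i:\Phi_i=y_i=0\}$:

- *C-stationarity:* $\lambda_i\beta_i\ge0$.
- *M-stationarity:* $\lambda_i\beta_i=0$, or both are negative.
- *S-stationarity:* $\lambda_i\le0$ and $\beta_i\le0$.

A feasible point is *B-stationary*, in the linearized sense of [16], if the zero step is a local minimizer of the problem obtained by linearizing $\phi,\Phi,\tilde\psi$ at that point.

**Definition 2.3 (Jet set)** A *jet set* is a mapping of the form

$$
S(G)=\{w\in K:\ (w,(\partial^\alpha G(w))_{|\alpha|\le r})\in Z\},
$$

where $r$ is a fixed integer and $Z$ is a fixed semialgebraic set.

By the Tarski–Seidenberg theorem, the feasible set and the five sets of stationary points above are jet sets. **We fix a finite list $\mathcal S$ consisting of $S_{opt}$, $S_{loc}$, these six jet sets, and any further jet sets of interest.**

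The partial penalization of [12] minimizes $\phi(w)+\rho\|\Phi(w)-z\|_1$ subject to $w\in K$, $\psi(w)\le0$ and $0\le z\perp y\ge0$. Minimizing over $z$ leaves the function $\phi+\rho\,r_G$ on the set $D(G)=\{w\in K:\psi(w)\le0,\ y\ge0\}$, where

$$
r_G(w)=\sum_{i:\,y_i>0}|\Phi_i(w)|+\sum_{i:\,y_i=0}\max\{-\Phi_i(w),0\}.\tag{6}
$$

If (5) is feasible, define

$$
\rho^*(G)=\sup\left\{\frac{\max\{v(G)-\phi(w),0\}}{r_G(w)}:\ w\in D(G),\ r_G(w)>0\right\}\in[0,\infty],\tag{7}
$$

with $\sup\emptyset=0$. For $\rho\ge0$, the penalized problem has optimal value $v(G)$ if and only if $\rho\ge\rho^*(G)$. If $\rho>\rho^*(G)$, its solution set in $w$ is $S_{opt}(G)$. Thus $\rho^*(G)$ is the least exact penalty parameter. For infeasible problems we put $v=\rho^*=\infty$.

We measure the discrepancy between two problems by

$$
\operatorname{err}(G,G')=\max\Big\{\max_{S\in\mathcal S}\mathbb H(S(G),S(G')),\ |v(G)-v(G')|,\ |\rho^*(G)-\rho^*(G')|\Big\}.\tag{8}
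$$

## 3 Stability of the true problem

### 3.1 A matching theorem for analytic systems

We begin with a general system $g=(g_1,\dots,g_p)$ of analytic functions of $u\in\mathbb R^d$. The first coordinate plays a special role, and will later be the objective value. Let $\operatorname{star}_g(u)$ be the set of vectors $\operatorname{sign}g(\tilde u)$ that occur at real points $\tilde u$ arbitrarily close to $u$ with $\tilde u_1=u_1$. The point $\tilde u=u$ is allowed.

**Theorem 3.1** *Let $L\subset\mathbb R^d$ be compact and let $V\subset\mathbb C^d$ be a bounded open set containing it. There are closed sets $T_1,T_2,\dots$ covering $\mathcal H(V;p)$, and constants $C_k$ with $C_k\operatorname{diam}T_k\le1/2$, with the following property. For all $g,g'\in T_k$ and $u\in L$ there is $u'\in V\cap\mathbb R^d$ such that*

*(i) $\|u'-u\|\le C_k\|g-g'\|$;*

*(ii) $|g'_j(u')-g_j(u)|\le C_k\|g-g'\|\,|g_j(u)|$ for every $j$;*

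*(iii) $\operatorname{star}_{g'}(u')=\operatorname{star}_g(u)$.*

The error in (ii) is relative. In particular, $g'(u')$ and $g(u)$ have the same signs, including the zero signs. The proof occupies the next two subsections.

### 3.2 Towers

A *chart* consists of an invertible rational linear change of the variables $u_2,\dots,u_d$ and closed discs $D_1,\dots,D_d\subset\mathbb C$ with rational real centers and rational radii. We require that $U=D_1\times\dots\times D_d$ lie in $V$ in the new coordinates. There are countably many charts.

Put $U_k=D_1\times\dots\times D_k$ and let $R_k$ be the open box of real points in its interior. Write $R=R_d$, and let $tR$ be the concentric box scaled by $t$. Let $\mathcal A_k$ be the algebra of functions that are continuous on $U_k$, holomorphic inside and real on $R_k$, with the supremum norm. Put $\mathcal A_0=\mathbb R$.

For $0<\eta\le1$, we call $h\in\mathcal A_k$ *$\eta$-prepared* if

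$$
h=A\,P\,E,\tag{9}
$$

where:

- $A$ is a real monic polynomial in $u_1$ whose roots lie in $D_1$, at distance at least $\eta$ from $\partial D_1$.
- $P$ is a monic polynomial in $u_k$ with coefficients in $\mathcal A_{k-1}$. Over every point of $U_{k-1}$, its roots lie in $D_k$, at distance at least $\eta$ from $\partial D_k$.
- $E\in\mathcal A_k$ and $|E|\ge\eta$ on $U_k$.

For $k=1$ we require $A=1$, and for $k=0$ we require $A=P=1$. The factorization is unique. Indeed, for $k\ge2$, fixing $u_2,\dots,u_k$ with $u_k\in\partial D_k$ leaves a function of $u_1$ whose zeros determine $A$. The zeros of $h/A$ in $u_k$ then determine $P$.

**Definition 3.2 (Tower)** A system $g$ has an *$\eta$-tower* on a chart if $\|g\|\le1/\eta$ and the following recursion succeeds. Start with the list $\mathcal L_d=(g_1,\dots,g_p)$. For $k=d,\dots,0$, require that every member of $\mathcal L_k$ be identically zero or $\eta$-prepared. If $k\ge1$, continue as follows.

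1. Form the list $\mathcal P_k$ of the nonconstant factors $P$ of the nonzero members of $\mathcal L_k$. If $k=1$, add the nonconstant factors $A$ from all higher levels.
2. Add to $\mathcal P_k$ all nonconstant derivatives of its members with respect to $u_k$, of every order, scaled to be monic.
3. Let $Q_k$ be the product of the members of $\mathcal P_k$, and let $\mathcal L_{k-1}$ be the list of the subdiscriminants of $Q_k$.

The members of $\mathcal P=\mathcal P_1\cup\dots\cup\mathcal P_d$ are the *tower polynomials*. The *pattern* of the tower records which members of each $\mathcal L_k$ vanish identically, and the degrees of $A$ and $P$ for the others.

Repetitions are kept in all lists. Hence two towers with the same pattern have members in a natural one-to-one correspondence. There are countably many patterns.

**Lemma 3.3** *For every $g\in\mathcal H(V;p)$ and $a\in L$, there is a chart with $a\in\frac12R$ on which $g$ has an $\eta$-tower for some $\eta>0$.*

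**Proof.** We first run the recursion with germs at $a$. For $k\ge2$, write each nonzero $h\in\mathcal L_k$ as $(u_1-a_1)^q\tilde h$, where $\tilde h$ does not vanish identically on $\{u_1=a_1\}$.

Consider the lowest order homogeneous parts of the restrictions of these finitely many $\tilde h$ to that hyperplane. Some nonzero rational vector is a zero of none of them. After a rational linear change of $u_2,\dots,u_k$, every $\tilde h$ is therefore regular in $u_k$. The Weierstrass preparation theorem gives (9), with $A=(u_1-a_1)^q$ and real factors. This change of variables does not alter the form of the factorizations at higher levels, and it commutes with taking their subdiscriminants. For $k=1$, each nonzero germ is a power of $u_1-a_1$ times a unit. For $k=0$ there is nothing to factor.

The roots of the polynomials of level $k$ tend to $a_k$ as $(u_1,\dots,u_{k-1})\to(a_1,\dots,a_{k-1})$. We can thus choose rational radii $r_d\ge\dots\ge r_1>0$, in that order, so small that the closed polydisc with center $a$ and radii $2r_k$ lies in $V$ and the following hold on it: all factorizations are valid, the units have no zeros, and the roots of level $k$ are within $r_k/2$ of $a_k$.

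Let $D_k$ have radius $r_k$ and a rational center within $r_k/4$ of $a_k$. All requirements now hold for small $\eta$. ∎

**Lemma 3.4** *Fix a chart, a pattern and $\eta$. The set of systems having an $\eta$-tower with this pattern is closed in $\mathcal H(V;p)$. On this set, all the factors $E$ and the coefficients of all tower polynomials are Lipschitz continuous functions of $g$, in the supremum norm.*

**Proof.** Consider first functions $\varphi=WE$ of one variable on a closed disc $D$. Suppose that $W$ is monic of a given degree, with roots in $D$ at distance at least $\eta$ from $\partial D$. Suppose also that $|\varphi|$ has a given upper bound and $|E|$ a given positive lower bound. The power sums of the roots of $W$ equal

$$
\frac1{2\pi i}\oint z^j\,\frac{d\varphi}{\varphi},
$$

where the integral is over the concentric circle at distance $\eta/2$ from $\partial D$. On this circle $|\varphi|$ is bounded below. By Cauchy's estimate and Newton's identities, the coefficients of $W$ are Lipschitz in $\varphi$. So is $E=\varphi/W$: this holds on $\partial D$, where $|W|$ is bounded below, and hence on $D$ by the maximum principle.

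Now let $h=APE$ be as in (9), with given degrees and a given bound on $|h|$. If $k\ge2$, fix $u_2,\dots,u_k$ with $u_k\in\partial D_k$ and apply the preceding paragraph in $u_1$. This shows that $A$ is Lipschitz in $h$. So is $h/A$, by the maximum principle in $u_1$. Applying the same paragraph to $h/A$ in the variable $u_k$, uniformly in the other variables, treats $P$ and $E$.

Derivatives, products and subdiscriminants are polynomial operations on bounded coefficients. The Lipschitz assertion therefore follows from (3) by downward induction on $k$. If a sequence in the set converges, all its factors are Cauchy sequences. Their limits satisfy the same identities and the same closed conditions, so the set is closed. ∎

Let $\sigma_g(u)$ be the vector of the signs of all tower polynomials at $u\in R$. For two such vectors, write $\sigma\preceq\tilde\sigma$ if they agree on $\mathcal P_1$ and every other entry of $\sigma$ is either zero or equal to the corresponding entry of $\tilde\sigma$.

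**Lemma 3.5** *Let $g$ have a tower, and let $\tilde\sigma$ be a value of $\sigma_g$ on $R$. If $u\in R$ and $\sigma_g(u)\preceq\tilde\sigma$, then $u$ is a limit of points $\tilde u\in R$ with $\tilde u_1=u_1$ and $\sigma_g(\tilde u)=\tilde\sigma$.*

This is a version of the classical result on separating families [2, Section 2]. Its proof is in the appendix.

### 3.3 Analytic discs

The roots of a polynomial are in general only Hölder continuous in its coefficients. To obtain Lipschitz estimates, we place the given point on an analytic disc along whose boundary the distinct roots are well separated.

For a function $\varphi$ on the closed unit disc, put $\varphi^*(s)=\overline{\varphi(\bar s)}$. Write $\operatorname{ord}\varphi$ for its order of vanishing at $0$, with $\operatorname{ord}0=\infty$.

**Definition 3.6** Let $g$ have a tower and let $\kappa>0$. A *$\kappa$-disc* for $g$ is a continuous map $\gamma:\{|s|\le1\}\to U$, holomorphic inside, such that:

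(a) $\gamma^*=\gamma$, and each $\gamma_k$ stays at distance at least $\kappa$ from $\partial D_k$;

(b) for each $P\in\mathcal P$, either $P\circ\gamma\equiv0$, or $P\circ\gamma$ has no zero with $s\ne0$ and $|P\circ\gamma|\ge\kappa$ on $|s|=1$.

The disc *passes through* $u$ if $u=\gamma(s_0)$ for some $s_0\in(0,1)$.

These properties are preserved when $\gamma(s)$ is replaced by $\gamma(s^q)$ for a positive integer $q$. No bound on the orders of vanishing is assumed.

**Lemma 3.7** *If $g$ has a tower on a chart, then there is $\kappa>0$ such that a $\kappa$-disc passes through every point of $\frac34R$.*

**Proof.** Apply Proposition 2.2 on $R$ to the product of the tower polynomials. By unique factorization of germs, each $P\circ\pi$ is a monomial times a unit in the resulting local coordinates $\zeta$.

Around each point of $M$, choose $b>0$ so small that $\pi$ and these units extend holomorphically to a neighborhood of the closed polydisc of radius $2b$, the units have no zeros there, and $\pi$ maps that polydisc into the interior of $U$. Since $\pi$ is proper, finitely many of the cubes $(-b,b)^d$ cover the preimage of the closure of $\frac34R$.

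Let $u=\pi(\zeta)$ with $\zeta$ in one of these cubes. If $\zeta_i=0$, put $\zeta_i(s)=0$. Otherwise choose an integer $q_i\ge0$ with $b\le2^{q_i}|\zeta_i|\le2b$, and put $\zeta_i(s)=\zeta_i\,(2s)^{q_i}$. Let $\gamma(s)=\pi(\zeta(s))$. Then $\gamma^*=\gamma$ and $\gamma(1/2)=u$.

Each $P\circ\gamma$ is either identically zero or a power of $s$ times a function without zeros. On $|s|=1$ every nonzero coordinate has modulus between $b$ and $2b$. In the second case, $|P\circ\gamma|$ therefore has a positive lower bound there that is independent of $\zeta$. All these discs lie in one compact subset of the interior of $U$, so a single $\kappa$ works. ∎

The next lemma is the key step.

**Lemma 3.8** *Fix a chart, a pattern, $\eta$ and $\kappa$. There are $C,\epsilon_0>0$ with the following property. Let $g,g'$ have $\eta$-towers with this pattern, let $\epsilon=\|g-g'\|\le\epsilon_0$, and let a $\kappa$-disc for $g$ pass through $u$. Then there is $u'\in R$ such that*

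$$
\|u'-u\|\le C\epsilon,\qquad |P'(u')-P(u)|\le C\epsilon|P(u)|,\qquad |g'_j(u')-g_j(u)|\le C\epsilon|g_j(u)|\tag{10}
$$

*for all corresponding tower polynomials $P,P'$ and all $j$.*

**Proof.** All constants depend only on the chart, the pattern, $\eta$ and $\kappa$. We decrease $\epsilon_0$ finitely many times. Let $\gamma$ be the given disc. Allowing substitutions $s\mapsto s^q$, we construct functions $\gamma_1',\dots,\gamma_d'$ in turn, continuous on the closed disc and holomorphic inside, such that:

(A) $(\gamma_k')^*=\gamma_k'$ and $|\gamma_k'-\gamma_k|\le C\epsilon$ on the disc.

(B) For $P\in\mathcal P_k$ we have $\operatorname{ord}(P'\circ\gamma')=\operatorname{ord}(P\circ\gamma)$. If this order is finite, then $P'\circ\gamma'$ has no zero with $s\neq0$.

Suppose that this has been done below level $k$. If $\mathcal P_k$ is empty, take $\gamma_k'=\gamma_k$. Otherwise put

$$
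Q(s,z)=Q_k(\gamma_1(s),\dots,\gamma_{k-1}(s),z),\qquad Q'(s,z)=Q'_k(\gamma'_1(s),\dots,\gamma'_{k-1}(s),z).
$$

By Lemma 3.4, (A) and Cauchy's estimates, the coefficients of $Q$ and $Q'$ differ by at most $C\epsilon$. The same holds for their corresponding factors from $\mathcal P_k$.

*Step 1: the distinct roots.* Each subdiscriminant of $Q_k$ is zero or has the form (9). By the equality of patterns and (B) at the lower levels, the same subdiscriminants of $Q$ and $Q'$ vanish identically in $s$. The others have no zeros with $s\ne0$, and those of $Q$ are bounded below on $|s|=1$. By (4), $Q(s,\cdot)$ and $Q'(s,\cdot)$ have the same number $r$ of distinct roots for every $s\ne0$.

When the number of distinct roots is constant, a small circle around one root continues to enclose exactly one distinct root for nearby $s$, with the same multiplicity $\mu$. That root equals

$$
\frac1{2\pi i\mu}\oint z\,\frac{\partial_zQ(s,z)}{Q(s,z)}\,dz,\tag{11}
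$$

so it is locally holomorphic in $s$. After substituting $s^{r!}$ for $s$, the roots are single valued on the punctured disc. They are bounded, so they extend to $s=0$. Denote the distinct roots of $Q$ by $a_1,\dots,a_r$ and those of $Q'$ by $a_1',\dots,a_r'$.

*Step 2: comparison of the roots.* On $|s|=1$, formula (4) and the boundedness of the roots give $|a_i-a_j|\ge3\delta$ for $i\ne j$, with a constant $\delta>0$. For small $\epsilon$, Rouché's theorem places a root of $Q'(s,\cdot)$ in each of the $r$ disjoint discs $|z-a_j(s)|<\delta$. As $Q'$ has only $r$ distinct roots, each disc contains exactly one. By continuity along the circle, we may label it $a_j'(s)$ throughout.

Rouché's theorem also shows that the multiplicity of $a_j'$ in each $P'$ equals that of $a_j$ in the corresponding $P$. Formula (11) on $|z-a_j(s)|=\delta$ gives $|a_j'-a_j|\le C\epsilon$ on $|s|=1$. By the maximum principle,

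$$
|a_j'(s)-a_j(s)|\le C\epsilon\qquad\text{for all }|s|\le1.\tag{12}
$$

For $i\ne j$, the functions $a_i-a_j$ and $a_i'-a_j'$ can vanish only at $0$. By Rouché's theorem on $|s|=1$,

$$
\operatorname{ord}(a_i'-a_j')=\operatorname{ord}(a_i-a_j).\tag{13}
$$

*Step 3: the next coordinate.* Put $\nu_j=\operatorname{ord}(\gamma_k-a_j)$. Whenever $\nu_j<\infty$, the function $\gamma_k-a_j$ has no zero with $s\ne0$ and is bounded below on $|s|=1$. If $\gamma_k$ coincides with one of the roots, this follows from Step 2. Otherwise no $P\circ\gamma$ with $P\in\mathcal P_k$ vanishes identically, and it follows from Definition 3.6(b) and the boundedness of the other factors.

Choose $i$ with $\nu_i$ maximal. Then $\operatorname{ord}(a_i-a_j)\ge\min\{\nu_i,\nu_j\}=\nu_j$ for all $j$. Since

$$
\gamma_k+(a_i'-a_i)-a_j'=(\gamma_k-a_i)+(a_i'-a_j'),
$$

equation (13) gives

$$
\operatorname{ord}\big(\gamma_k+(a_i'-a_i)-a_j'\big)\ge\nu_j\qquad\text{for all }j.\tag{14}
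$$

The involution $*$ permutes the $a_j$ and the $a_j'$. By (12) and the separation on the circle, the two permutations agree. Let $a_i^*=a_{\bar\imath}$. Because $\gamma_k^*=\gamma_k$, the order $\nu_{\bar\imath}$ is also maximal, so (14) holds for $\bar\imath$ as well. Define

$$
\gamma_k'=\gamma_k+\tfrac12\big[(a_i'-a_i)+(a_{\bar\imath}'-a_{\bar\imath})\big].
$$

Then (A) holds, and averaging the two instances of (14) gives $\operatorname{ord}(\gamma_k'-a_j')\ge\nu_j$.

If $\nu_j=\infty$, this says that $\gamma_k'\equiv a_j'$. If $\nu_j<\infty$, Rouché's theorem shows that $\gamma_k'-a_j'$ has as many zeros in the disc as $\gamma_k-a_j$, namely $\nu_j$. All of them must then be at $0$. Finally, $P\circ\gamma$ and $P'\circ\gamma'$ are products of the factors $\gamma_k-a_j$ and $\gamma_k'-a_j'$ with the same exponents. This proves (B) and completes the induction.

*Step 4: conclusion.* Let $u=\gamma(s_0)$ with $s_0\in(0,1)$, and put $u'=\gamma'(s_0)$. By (A), $u'\in R$ and $\|u'-u\|\le C\epsilon$.

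If $P\circ\gamma\equiv0$, then $P(u)=P'(u')=0$. Otherwise (B) shows that $(P'\circ\gamma')/(P\circ\gamma)$ is holomorphic in the disc. It differs from $1$ by at most $C\epsilon$ on the circle, hence also at $s_0$. This is the second inequality in (10).

For the third, $g_j$ and $g_j'$ either both vanish on $U$ or factor as in (9). We have just treated the factors $A$ and $P$. For the units, $|E|\ge\eta$, while $|E'(u')-E(u)|\le C\epsilon$ by Lemma 3.4 and Cauchy's estimates. ∎

**Proof of Theorem 3.1.** Choose a finite list of charts whose open boxes $\frac12R$ cover $L$, a pattern for each chart, and $\eta\in\{1,\frac12,\frac13,\dots\}$. Let $O$ be the union of these boxes. Let $T$ be the set of systems having $\eta$-towers with these patterns on all these charts. There are countably many sets $T$. They are closed by Lemma 3.4, and they cover $\mathcal H(V;p)$ by Lemma 3.3 and the compactness of $L$.

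For $\kappa\in\{1,\frac12,\frac13,\dots\}$, let $T^\kappa$ consist of those $g\in T$ for which, in each chart, a $\kappa$-disc passes through every point of $\frac34R$. These sets increase as $\kappa$ decreases, and by Lemma 3.7 their union is $T$.

*Claim.* There are $C(\kappa),\epsilon(\kappa)>0$ such that (i)–(iii) hold, with constant $C(\kappa)$, for all $u\in O$ and all $g,g'\in T^\kappa$ with $\|g-g'\|\le\epsilon(\kappa)$.

Choose a chart with $u\in\frac12R$ and take $u'$ from Lemma 3.8. This gives (i) and (ii). If $\epsilon(\kappa)$ is small, then $u'\in\frac34R$, $\sigma_{g'}(u')=\sigma_g(u)$, and corresponding units have the same constant sign on $R$. Thus $\operatorname{sign}g$ and $\operatorname{sign}g'$ are given by one and the same function of the tower signs.

Suppose that $\sigma_g$ takes the value $\tilde\sigma$ arbitrarily near $u$, at points with the same first coordinate as $u$. By continuity $\sigma_g(u)\preceq\tilde\sigma$. Applying Lemma 3.8 at one of these points shows that $\tilde\sigma$ is also a value of $\sigma_{g'}$ on $R$. By Lemma 3.5, $\sigma_{g'}$ takes this value arbitrarily near $u'$, at points with the same first coordinate as $u'$. Hence $\operatorname{star}_g(u)\subset\operatorname{star}_{g'}(u')$. The argument applies with the two systems exchanged, because $g'\in T^\kappa$ and $u'\in\frac34R$. This proves the claim.

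The set $T^\kappa$ need not be closed, so we pass to its closure. Let $g\ne g'$ belong to that closure. Since $T$ is closed, both lie in $T^{\kappa'}$ for some $\kappa'\le\kappa$. Choose $g^i\to g$ and $g'^{\,i}\to g'$ in $T^\kappa$. Starting from $u\in L$, apply the claim along the chain

$$
g\ \longrightarrow\ g^i\ \longrightarrow\ g'^{\,i}\ \longrightarrow\ g',
$$

with $\kappa'$ in the outer steps and $\kappa$ in the middle step. Suppose that $\|g-g'\|$ is below a threshold determined by $\epsilon(\kappa)$, $C(\kappa)$ and the distance from $L$ to the complement of $O$. Then for large $i$ all three steps are permitted and the intermediate points stay in $O$. The displacements and relative errors of the outer steps tend to zero. For large $i$, we therefore obtain (i)–(iii) with the constant $2C(\kappa)$, which does not involve $\kappa'$.

By separability, the closure of each $T^\kappa$ is a countable union of closed sets of arbitrarily small diameter. Enumerating all these sets proves the theorem. ∎

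### 3.4 Solution sets and exact penalty parameters

We return to problem (5).

**Theorem 3.9** *There are closed sets $\mathcal T_1,\mathcal T_2,\dots$ covering $\mathcal H$ and finite constants $L_k$ such that*

$$
\operatorname{err}(G,G')\le L_k\|G-G'\|\qquad\text{for all }G,G'\in\mathcal T_k.\tag{15}
$$

*Moreover, for such $G,G'$, for $S\in\mathcal S$ and for $w\in S(G)$, there is $w'\in S(G')$ with $\|w'-w\|\le L_k\|G-G'\|$ such that $(y',\Phi'(w'),\psi'(w'))$ has the same signs as $(y,\Phi(w),\psi(w))$.*

**Proof.** It suffices to cover an arbitrary closed ball $\mathcal B\subset\mathcal H$. By (3), there is $M$ with $|\phi|\le M$ on $K$ for all $G\in\mathcal B$. Choose an open set $V_0\supset K$ with compact closure in $V$. We apply Theorem 3.1 in the variables $u=(t,w)$, with the compact set $[-M,M]\times K$ and the neighborhood $\{|t|<M+1\}\times V_0$.

Associate with $G$ the system $g[G]$ consisting of:

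- the function $t-\phi(w)$;
- the components of $y$, $\Phi$ and $\psi$, and the affine functions defining $K$;
- finitely many polynomials in $w$ and the derivatives of $G$ whose signs determine the jet sets in $\mathcal S$.

By (3), the map $G\mapsto g[G]$ is Lipschitz on $\mathcal B$. The preimages of the sets of Theorem 3.1 are therefore closed, and they cover $\mathcal B$. Let $G,G'$ lie in one preimage, and put $\epsilon=\|G-G'\|$.

For $w\in K$, apply Theorem 3.1 at $u=(\phi(w),w)$. Signs are preserved, so the resulting point has the form $u'=(\phi'(w'),w')$, with $w'\in K$ and $\|w'-w\|\le C\epsilon$. The point $w'$ belongs to a jet set of $G'$ exactly when $w$ belongs to that jet set of $G$.

A feasible point $w$ fails to be a local minimizer exactly when $\operatorname{star}_{g[G]}(u)$ contains a sign vector that describes a feasible point and has $t-\phi>0$. By Theorem 3.1(iii), $w\in S_{loc}(G)$ if and only if $w'\in S_{loc}(G')$. Exchanging $G$ and $G'$ proves the assertions for all jet sets and for $S_{loc}$.

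In particular, either all problems in the preimage are infeasible, in which case we are done, or all are feasible. In the latter case the feasible sets are Lipschitz in the Hausdorff distance. The objectives are uniformly Lipschitz on $K$ by (3), so $v$ is Lipschitz on the preimage.

Now append the function $\phi(w)-v(G)$ to $g[G]$. The enlarged system depends Lipschitz continuously on $G$ in this closed preimage. A second application of Theorem 3.1 therefore covers the preimage by countably many closed subsets. On each of them, matched points also have the same sign of $\phi-v$. This proves the assertions for $S_{opt}$.

It remains to treat $\rho^*$. Let $\delta\le\min\{C\epsilon,1/2\}$ be the relative error bound in Theorem 3.1(ii). If $w\in D(G)$, then $w'\in D(G')$ and the index sets in (6) agree. Hence

$$
(1-\delta)r_G(w)\le r_{G'}(w')\le(1+\delta)r_G(w)
$$

and

$$
\max\{v(G')-\phi'(w'),0\}\ge(1-\delta)\max\{v(G)-\phi(w),0\}.
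$$

By (7) and symmetry,

$$
\frac{1-\delta}{1+\delta}\,\rho^*(G)\le\rho^*(G')\le\frac{1+\delta}{1-\delta}\,\rho^*(G).
$$

Thus $\rho^*$ is either infinite throughout the subset, or bounded and Lipschitz on it. ∎

## 4 Uniform convergence

We now state the only assumption on problem (1).

**Assumption 4.1** *For every $\xi$, the function $(f,F,c)(\cdot,\xi)$ extends to an element $\mathcal G(\xi)$ of $\mathcal H$. The map $\mathcal G$ is measurable and $\mathbb E\|\mathcal G(\xi)\|^2<\infty$.*

The assumption holds for polynomials of bounded degree with square integrable coefficients. It also holds for integrands that are entire in $w$ and jointly continuous in $w$ and $\xi$, when $\xi$ has compact support. This includes the test problems of [12], restricted to a box.

Evaluation at a point is continuous on $\mathcal H$. Hence the data of (1) are $G=\mathbb E[\mathcal G(\xi)]\in\mathcal H$, and the SAA data are $G_N=\frac1N\sum_{k=1}^N\mathcal G(\xi^k)$. Put $\epsilon_N=\|G_N-G\|$. By (3), this quantity controls the uniform error on $K$ of the sample averages and of each of their derivatives.

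**Proposition 4.2** *Under Assumption 4.1,*

*(i) $\mathbb E[\epsilon_N^2]\le N^{-1}\mathbb E\|\mathcal G(\xi)\|^2$;*

*(ii) $\epsilon_N=o(N^{-1/2}\log N)$ w.p.1;*

*(iii) if $\|\mathcal G(\xi)\|\le M$ w.p.1, then $\operatorname{Prob}\{\epsilon_N\ge t\}\le2e^{-Nt^2/(8M^2)}$ for all $t>0$.*

**Proof.** The vectors $X_k=\mathcal G(\xi^k)-G$ are independent and centered, which gives (i). The partial sums of $\sum_kX_k/(\sqrt k\log(k+1))$ form an $L^2$ bounded martingale in a Hilbert space, so they converge w.p.1. Kronecker's lemma gives (ii).

For (iii) we use Pinelis's inequality [15, Theorem 3.5]. If a Hilbert space martingale starts at zero and has $N$ increments of norm at most $b$, then its norm reaches $r$ with probability at most $2e^{-r^2/(2Nb^2)}$. Take $b=2M$ and $r=Nt$. ∎

## 5 Asymptotic convergence analysis

Fix the sets of Theorem 3.9 and define

$$
\operatorname{rank}(G')=\min\{k:\ G'\in\mathcal T_k\}.
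$$

This function is constructed from $K$, $V$ and the list $\mathcal S$ alone. Let $\tau_N\to0$ satisfy $\tau_N\ge N^{-1/2}\log(N+1)$. Let $\widehat G_N$ be any element of $\mathcal H$ whose objective value in (2) is within $1/N$ of the infimum. If $G_N$ itself is a minimizer, we take $\widehat G_N=G_N$.

**Theorem 5.1** *Let Assumption 4.1 hold. There are constants $C$ and $N_0$, depending on $G$ and the sequence $\{\tau_N\}$, such that*

$$
\operatorname{err}(\widehat G_N,G)\le C(\epsilon_N+1/N)\tag{16}
$$

*whenever $N\ge N_0$ and $\epsilon_N+1/N<\tau_N$. Moreover:*

*(i) $\operatorname{err}(\widehat G_N,G)=O_P(N^{-1/2})$.*

*(ii) W.p.1, (16) holds for all large $N$. For these $N$ and each $S\in\mathcal S$, every point of either $S(G)$ or $S(\widehat G_N)$ is within $C(\epsilon_N+1/N)$ of a point of the other set that has the same degenerate index set.*

*(iii) If $\|\mathcal G(\xi)\|\le M$ w.p.1, then for $N\ge N_0$ and $1/N\le t\le\tau_N/2$,*

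$$
\operatorname{Prob}\{\operatorname{err}(\widehat G_N,G)>2Ct\}\le2e^{-Nt^2/(8M^2)}.
$$

*(iv) There is an open dense set $\mathcal O\subset\mathcal H$ such that, if $G\in\mathcal O$, then w.p.1 $\widehat G_N=G_N$ for all large $N$.*

**Proof.** Let $k=\operatorname{rank}(G)$. The set $\mathcal T_1\cup\dots\cup\mathcal T_{k-1}$ is closed and does not contain $G$, so its distance $\delta$ from $G$ is positive (infinite if the set is empty). Choose $N_0$ with $(k+2)\tau_N<\delta$ for $N\ge N_0$.

Suppose that $N\ge N_0$ and $\epsilon_N+1/N<\tau_N$. Using $G$ as a competitor in (2) gives

$$
\|\widehat G_N-G_N\|+\tau_N\operatorname{rank}(\widehat G_N)\le\epsilon_N+\tau_Nk+1/N<\tau_N(k+1).\tag{17}
$$

It follows that $\operatorname{rank}(\widehat G_N)\le k$ and $\|\widehat G_N-G\|<(k+2)\tau_N<\delta$. By the definition of $\delta$, the rank equals $k$. The first inequality in (17) now yields $\|\widehat G_N-G\|\le2\epsilon_N+1/N$. Both $G$ and $\widehat G_N$ lie in $\mathcal T_k$, so Theorem 3.9 proves (16), together with the matching of index sets, for $C=2L_k$.

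By Proposition 4.2(ii), w.p.1 we have $\epsilon_N+1/N<\tau_N$ for all large $N$. This gives (ii), and with Proposition 4.2(i) it gives (i). In (iii), the inequality $\epsilon_N<t$ implies $\epsilon_N+1/N<2t\le\tau_N$, so the bound follows from (16) and Proposition 4.2(iii).

For (iv), let $\mathcal O$ be the open set on which the rank is locally constant. By Baire's theorem, every ball contains an open ball on which the rank is bounded. The rank is lower semicontinuous, so the points of the smaller ball where it is maximal form a nonempty open set. Hence $\mathcal O$ is dense.

Suppose that the rank equals $k$ on the closed ball of radius $2b$ about $G$, that $\epsilon_N\le b$, and that $\tau_Nk\le b$. The objective in (2) equals $\tau_Nk$ at $G_N$. It is at least $\tau_Nk$ on that ball and at least $b$ outside it. Thus $G_N$ is a minimizer. ∎

**Corollary 5.2** *Let Assumption 4.1 hold. W.p.1, the following statements hold for all large $N$.*

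*(i) For each $S\in\mathcal S$, the set $S(\widehat G_N)$ is empty if and only if $S(G)$ is, and $\mathbb H(S(\widehat G_N),S(G))\le N^{-1/2}\log N$.*

*(ii) $\rho^*(\widehat G_N)$ is finite if and only if $\rho^*(G)$ is. In that case*

$$
\rho_N=\rho^*(\widehat G_N)+N^{-1/2}\log N
$$

*is an exact penalty parameter for both the estimated and the true problem, and $\rho_N\to\rho^*(G)$.*

**Proof.** Theorem 5.1(ii) and Proposition 4.2(ii) give $\operatorname{err}(\widehat G_N,G)=o(N^{-1/2}\log N)$ w.p.1. Both statements follow from (8) and the properties of $\rho^*$ stated after (7). ∎

The radius in part (i) involves no error bound modulus or growth exponent. Part (ii) estimates the smallest possible penalty parameter whenever a finite one exists, whether or not MPEC-metric regularity holds.

## 6 Limits of the results

### 6.1 Dependence on the distribution

**Example 6.1** Let $n=m=1$, $K=[-1,1]\times[1,2]$, $f=x+y$ and $F=x^{2q}+\xi$, where $q\ge1$ is an integer and $\xi=\pm1$ has mean $\theta\in[-1,0]$. Since $y>0$, the constraint is $x^{2q}+\theta=0$. The optimal solution is $(-|\theta|^{1/(2q)},1)$.

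Let $\theta=0$ and let $\bar\xi_N$ be the sample mean. If $\bar\xi_N>0$, the SAA problem is infeasible. If $\bar\xi_N<0$, the point $x=-|\bar\xi_N|^{1/(2q)}$ has zero residual, so no larger $x$ is optimal for the penalized SAA problem, for any $\rho\ge0$. The error is then at least $|\bar\xi_N|^{1/(2q)}$, which is of order $N^{-1/(4q)}$. Each of the two events has probability tending to $1/2$. Theorem 5.1 gives the rate $N^{-1/2}$ for every fixed $\theta$.

On the other hand, the laws of the sample under $\theta=0$ and under $\theta=-\frac12N^{-1/2}$ have bounded Kullback–Leibler divergence, while their optimal solutions differ by order $N^{-1/(4q)}$. No estimator can therefore have a faster rate than $N^{-1/(4q)}$ uniformly in $\theta$. The constants in Theorem 5.1 must depend on the problem.

### 6.2 Smooth integrands

**Proposition 6.2** *There is an instance of (1) with $n=0$, $m=1$ and $C^\infty$ integrands, whose derivatives of each order are bounded uniformly in $\xi$, with the following property. For every positive sequence $b_N\to0$ and every sequence of estimators $\hat y_N$, there is a distribution for which the problem has a unique feasible point $y^*$ and*

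$$
\limsup_{N\to\infty}\operatorname{Prob}\{|\hat y_N-y^*|>b_N\}\ge1/4.
$$

**Proof.** Let $K=[1,2]$ and $f=0$. Let $\xi$ range over the nonempty finite binary words, coded by integers. A word of length $k$ determines a closed interval $I_\xi$ of length $3^{-k}$ in the middle thirds construction on $K$. Put

$$
F(y,\xi)=\chi(y-\max I_\xi)+\chi(\min I_\xi-y),
$$

where $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. This function is nonnegative, vanishes exactly on $I_\xi$, and has the required derivative bounds.

Choose $N_1<N_2<\cdots$ with $b_{N_k}<\frac12 3^{-k-1}$. Choose positive probabilities $p_k$ with $\sum_{j>k}p_j=1/(2N_k)$. For an infinite binary word $\omega$, let $\xi$ be the prefix of $\omega$ of length $k$ with probability $p_k$. Then $\mathbb E[F(\cdot,\xi)]$ has exactly one zero $y_\omega$, and this is the unique feasible point.

Now choose $\omega$ by fair coin tosses. With probability at least $1/2$, all words in a sample of size $N_k$ have length at most $k$. On this event, digit $k+1$ of $\omega$ is independent of the sample and of the first $k$ digits. Its two values place $y_\omega$ in intervals at distance $3^{-k-1}$. The estimator therefore errs by more than $b_{N_k}$ with conditional probability at least $1/2$.

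The error probability, averaged over $\omega$, is thus at least $1/4$ for every $k$. By the reverse Fatou lemma, its upper limit is at least $1/4$ for some $\omega$. ∎

### 6.3 Concluding remarks

The complementarity structure entered only through sign conditions and formula (6). The results on solution sets and optimal values therefore also cover analytic stochastic programs on a box with ordinary equality and inequality constraints. Independence was used only in Proposition 4.2. Estimate (16) holds for any approximation $G_N\in\mathcal H$ with $\epsilon_N+1/N<\tau_N$ and $N\ge N_0$.

Three matters are not settled here. At a fixed accuracy, Theorem 5.1(iii) gives an exponent proportional to $N\tau_N^2$, where $\tau_N$ may tend to zero arbitrarily slowly; it does not give the exponent proportional to $N$ that [12] obtains for one-sided convergence under regularity. We have not derived a limit distribution for the estimator. Finally, we do not know whether an estimator with these properties can be computed efficiently for useful classes of degenerate problems.

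## Appendix

**Proof of Lemma 3.5.** A *cell of level $k$* is a nonempty subset of $R_k$ obtained by prescribing the signs of all members of $\mathcal P_1,\dots,\mathcal P_k$. We prove by induction on $k$ that cells are connected and that the lemma holds for the first $k$ levels. For $k=1$, connectedness is Proposition 2.1, and the lemma is trivial because $\preceq$ is equality.

Let $k\ge2$, and let $B$ be the cell of level $k$ with signs $\tilde\sigma$. Let $\bar B$ be the cell of level $k-1$ below it, which is connected. Each member of $\mathcal L_{k-1}$ is zero or has the form (9), so its sign is constant on $\bar B$. By (4), the number of distinct complex roots of $Q_k$ is constant on $\bar B$.

Near any point of $\bar B$, a small disc around each distinct root therefore contains exactly one distinct root, whose multiplicity in each member of $\mathcal P_k$ is constant. By conjugation symmetry, real roots stay real and nonreal roots stay nonreal. Hence the ordered real roots are continuous functions on $\bar B$. They lie in the interior of $D_k$; for the derivatives, this follows from the Gauss–Lucas theorem.

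The signs of $\mathcal P_k$ are constant on the graph of each real root, and on each band between consecutive roots or endpoints of $D_k\cap\mathbb R$. A graph and an adjacent band have different signs. By Proposition 2.1, $B$ is therefore a single graph or a single band. In particular, $B$ is connected and projects onto $\bar B$.

Now let $(\bar u,z)\in R_k$ have a sign vector $\preceq\tilde\sigma$. By induction, there are $\bar u^i\in\bar B$ with $\bar u^i\to\bar u$ and $\bar u^i_1=\bar u_1$. Choose $z^i$ with $(\bar u^i,z^i)\in B$. Let $J$ be the set of real numbers that satisfy, over $\bar u$, the sign conditions of $\tilde\sigma$ at level $k$ with the strict inequalities relaxed. It contains $z$ and every cluster point of the bounded sequence $\{z^i\}$. By Proposition 2.1, it is a point or an interval.

If $J=\{z\}$, then $z^i\to z$ and we are done. Otherwise $J$ is a nondegenerate interval. The members of $\mathcal P_k$ are monic, so $\tilde\sigma$ has no zero entry at level $k$, and all but finitely many points of $J$ satisfy the strict inequalities. Choose such a point $\tilde z$ arbitrarily close to $z$. Then $(\bar u^i,\tilde z)\in B$ for all large $i$. This completes the induction. ∎
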